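\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\textsc{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Flow Time Plus Energy in Broadcast Scheduling\\ with Near and Far Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online broadcast scheduling for flow time plus energy when clients lie at different distances from the transmitter. Each request carries a path loss $h$. The transmitter uses one speed $s$ and one power at a time, and the request hears it if the power is at least $hP(s)$. For equal losses, Moseley gave a scalable algorithm. For arbitrary losses and any convex, strictly increasing $P$ with $P(0)=0$, we give deterministic $O(1/\eps^3)$-competitive algorithms. They use speed $4+\eps$ if clients must receive a page in order, and speed $e+\eps$ if clients can buffer its parts. For the Shannon law $P(s)=2^s-1$ both constants are optimal: $4$ among deterministic algorithms, and $e$ even among randomized ones. For $P(s)=s^\alpha$ with $\alpha>1$ and no extra speed, the corresponding optimal competitive ratios are $4^\alpha$ and $e^\alpha$, up to a factor $O(\alpha^3)$.
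\end{abstract}

\section{Introduction}

A wireless transmitter can spend power in two ways. It can send faster, or it can send farther. The first is the subject of speed scaling, where running at speed $s$ takes power $P(s)$. The second matters little when every transmission has a single receiver, whose distance dictates the range. In a broadcast it is a scheduling decision, because the range determines which clients share the transmission.

In the broadcast model, clients request pages over time, and one transmission of a page serves all the clients waiting for it. Moseley \cite{Mos} brought speed scaling to this model, with wireless networks as the motivation. The objective is $G=F+E$, where $F$ is the total flow time and $E$ is the energy. He gave an algorithm that is $O(1/\eps^3)$-competitive with speed $1+\eps$ for any convex power function. Such an algorithm is called \emph{scalable}. In his model every client hears every transmission. We ask what becomes of the result when some clients are harder to reach than others.

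We attach a \emph{loss} $h_j>0$ to each request $j$, revealed when the request arrives. At any time the server chooses one page, one speed $s$ and one power $y$. Request $j$ \emph{hears} the transmission if $y\ge h_jP(s)$, and otherwise gets nothing from it. A server with \emph{$v$ speed} sends at speed $vs$ to the same audience with the same power. Setting every $h_j=1$ gives the model of \cite{Mos}. A \emph{sequential} client, as in \cite{Mos}, must receive its page from beginning to end. A \emph{buffered} client may receive the parts in any order.

\medskip\noindent{\bf Results:} We show that scalability is lost, and we find the amount of speed that takes its place. Throughout, $P:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $P(0)=0$.

\begin{theorem}\label{thm:upper}
For every $P$ and $0<\eps\le1$ there are deterministic online algorithms for flow time plus energy that are $O(1/\eps^3)$-competitive with speed $4+\eps$ for sequential clients, and with speed $e+\eps$ for buffered clients. The ratio does not depend on $P$, the losses or the page sizes.
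\end{theorem}

Call $P$ \emph{steep} if $P(\theta s)/P(s)\to\infty$ as $s\to\infty$, for every $\theta>1$. The Shannon law $P(s)=2^s-1$ of a Gaussian channel is steep.

\begin{theorem}\label{thm:lower}
Let $P$ be steep. For sequential clients, no deterministic online algorithm with speed less than $4$ has a bounded competitive ratio. For either kind of client, no randomized online algorithm with speed less than $e$ has a bounded competitive ratio. Both statements hold when all pages have the same size.
\end{theorem}

Randomized algorithms are measured against an oblivious adversary. For polynomial power functions no extra speed is needed, and the same constants appear in the competitive ratio.

\begin{theorem}\label{thm:poly}
Let $P(s)=s^\alpha$ with $\alpha>1$, and allow no extra speed. For sequential clients, the best deterministic competitive ratio is between $4^\alpha$ and $O(\alpha^3 4^\alpha)$. For buffered clients, the best deterministic and randomized ratios are both between $e^\alpha$ and $O(\alpha^3e^\alpha)$.
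\end{theorem}

With equal losses, the result of \cite{Mos} at $\eps=1/\alpha$ gives ratio $O(\alpha^3)$. Unequal losses therefore change the dependence on $\alpha$ from polynomial to exponential. We do not settle the case of randomized algorithms with sequential clients, where the constant lies between $e$ and $4$.

\medskip\noindent{\bf Relation to Previous work:} We know of no earlier competitive analysis of this problem. If the losses lie in a known range $[h_{\min},h_{\max}]$, one can treat them all as $h_{\max}$ and apply \cite{Mos}. This is scalable, but loses a factor $h_{\max}/h_{\min}$ in the ratio. Our lower bounds on the speed accordingly use an unbounded range of losses.

The constants $4$ and $e$ are those of online bidding \cite{CKNY}. They are also the deterministic \cite{BBB} and randomized \cite{Lu} ratios for line aggregation with deadlines, in which an instantaneous service of cost $x$ clears all requests within distance $x$. We borrow the geometric grids of these works. Our lower bounds also use their repeated bidding rounds. In particular, the random round in Section~\ref{sec:round} is that of Lu \cite{Lu} and Lu, Ren, Liu and Tang \cite{LRLT}, and Lemma~\ref{lem:rand} is their estimate written for divisible pages.

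Three things separate our problem from line aggregation. First, the time needed to reach a client depends on the power the server can afford, which changes with the load. Second, transmissions compete for one channel. To force extra speed, the adversary must keep its own channel almost full and still serve urgent requests promptly. Third, the server may change its range in the middle of a page. This lets a deterministic algorithm reach $e$ for buffered clients, and a new argument (Lemma~\ref{lem:seq}) is needed to show that it gains nothing for sequential ones.

\medskip\noindent{\bf Previous work on Broadcast Scheduling:} At fixed speed, total flow time has no constant-competitive algorithm without augmentation \cite{KPV}. Scalable algorithms were found by Im and Moseley \cite{IM} and by Bansal, Krishnaswamy and Nagarajan \cite{BKN}. Like \cite{BKN,Mos}, we share the channel among the latest arrivals, following the LAPS rule of Edmonds and Pruhs \cite{EP}. Also like them, we turn a simulation into a schedule by giving priority to short windows. We add a waiting step, an idea used by Chekuri and Moseley \cite{CM}. Pruhs and Uthaisombut \cite{PU} compared in-order and out-of-order reception. Polytope scheduling \cite{IKM} can express client-dependent rates at fixed power, but its general flow time guarantees use speed that grows with the instance.

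\medskip\noindent{\bf Previous work on Speed Scaling:} The objective is due to Albers and Fujiwara \cite{AF}, and arbitrary power functions to Bansal, Chan and Pruhs \cite{BCP}. Our form of augmentation is that of Gupta, Krishnaswamy and Pruhs \cite{GKP}. They gave a scalable algorithm for processors with different power functions, and this was later extended to non-clairvoyant scheduling of unrelated machines \cite{IKMP}. Thus scalability survives differences among processors, whereas by Theorem~\ref{thm:lower} it does not survive differences among the receivers of a broadcast.

\section{Preliminaries}

Page $p$ has size $\sigma_p>0$, which the server knows. Request $j$ arrives at time $a_j$ and asks for page $p_j$. There are finitely many requests, numbered in order of arrival. Let $Q=P^{-1}$ and $\varphi(s)=P(s)/s$. By convexity, $\varphi$ is nondecreasing.

A schedule consists of segments, finitely many in any bounded interval. In a segment the server idles, or sends a contiguous part of one page from left to right at constant speed and power. When a $v$-speed server sends at speed $vs$, we call $s$ the \emph{nominal speed}. Sending volume $x$ at nominal speed $s$ takes \emph{airtime} $x/s$, and real time $x/(vs)$.

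\subsection{Sequential, Buffered and Fractional Broadcast Scheduling}

A request can use only what it hears after it arrives. A sequential client holds a prefix of its page, which it extends by hearing the data that comes next. A buffered client keeps everything it hears. Both are satisfied when they hold the whole page. We also use \emph{fractional} clients, which are satisfied once they have heard total volume $\sigma_p$ of their page $p$, counting repetitions.

In any schedule a fractional client finishes no later than a buffered one, and a buffered client no later than a sequential one. We prove the upper bounds against the fractional optimum and the lower bounds against the sequential optimum. The theorems therefore hold whichever optimum is used. Note that a sequential client is satisfied by any complete left-to-right pass that it hears, even if the pass is interrupted.

\subsection{The Algorithm}

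The algorithm runs a simulation in which requests save up airtime for their transmissions. Fix $0<\eps\le\frac12$. Let $(b,m)=(2,1)$ for sequential clients and $(b,m)=(e,\lceil1/\eps\rceil)$ for buffered clients. The \emph{grid speeds} are the numbers $b^{k/m}$ for $k\in\mathbb Z$. Put
\[
\rho=\frac{b}{m(1-b^{-1/m})},\qquad R=\frac{(1+\eps)\rho}{(1-\eps)^2}.
\]
In the first case $\rho=4$. In the second, $e\le\rho\le(1+\eps)e$, because $\frac{x}{1+x}\le1-e^{-x}\le x$ for $x\ge0$.

Request $j$ is \emph{active} from $a_j$ until a time $f_j$ at which it is \emph{funded}. Let $N(t)$ be the number of active requests. The \emph{rank} $r_j(t)$ of an active request is the number of active requests with index at most $j$. The $\lceil\eps N(t)\rceil$ active requests of highest rank are \emph{current}. Ranks never increase, so if $j$ is current at $t$ then
\begin{equation}\label{eq:rank}
r_j(t)>(1-\eps)N(t),\qquad\text{and}\qquad N(u)\ge r_j(t)\ \text{ for all } u\in[a_j,t).
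\end{equation}
Define
\[
q_j(t)=Q\Big(\frac{r_j(t)}{\eps h_j}\Big),
\]
the largest nominal speed that $j$ can hear at power $r_j(t)/\eps$.

The simulation deposits airtime in two kinds of accounts. Airtime $\tau$ deposited at speed $s$ adds volume $s\tau$ to the account.
\begin{itemize}
\item There is a \emph{speed account} $(p,s)$ for each page $p$ and grid speed $s$. Its \emph{quota} is $\sigma_p/m$. The speed accounts of $j$ at time $t$ are the $m$ accounts $(p_j,s)$ with $q_j(t)/b<s\le q_j(t)$.
\item There is a \emph{loss account} $[p,i]$ for each page $p$ and integer $i$. Its quota is $\sigma_p$. The loss account of $j$ is the account $[p_j,i]$ with $2^{i-1}<h_j\le2^i$.
\end{itemize}
An account is \emph{full for $j$} at time $t$ if the volume deposited in it during $[a_j,t]$, by all requests together, is at least its quota. Every current request $j$ follows two rules.
\begin{enumerate}
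\item If its loss account is full for it, or all its speed accounts are, then $j$ is funded.
\item Otherwise, let $x_j(t)=R/\lceil\eps N(t)\rceil$. Request $j$ takes the slowest of its speed accounts $(p_j,s)$ that is not full for it, and deposits airtime there at rate $x_j(t)$ and speed $s$. It also deposits airtime in its loss account at rate $\eps x_j(t)$ and speed $q_j(t)$.
\end{enumerate}
We set $x_j(t)=0$ when $j$ is not current. Simultaneous events are handled one at a time, arrivals first, and ranks are updated after each.

Only finitely many accounts are used, and each becomes full for a given request at most once. So the simulation has finitely many events. Every request is eventually funded, since deposit rates are bounded away from zero and no request puts more than $\sigma_{p_j}$ in its loss account.

Most of the airtime goes to speed accounts. However, a request moves to slower accounts as its rank falls, and leaves its deposits behind. Its loss account never changes, and this will let us charge the waste to the energy of the optimum.

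Let $V=\sum_j(f_j-a_j)=\int N(t)\dd t$ be the flow time of the simulation. We prove the next theorem in Appendix~\ref{sec:red}.

\begin{theorem}\label{thm:red}
The simulation can be converted online into a schedule with speed $(1+\eps)^2R$ whose flow time is at most $5V/\eps$ and whose energy is at most $4V/\eps$. The flow time bound holds for buffered clients, and also for sequential clients when $m=1$.
\end{theorem}

\section{Analysis}

Fix any $1$-speed schedule $\opt$ for fractional clients, with flow time $F^*$, energy $E^*$ and cost $G^*=F^*+E^*$. At time $u$ it sends page $p^*(u)$ at speed $s^*(u)$ and power $y^*(u)$. Integrals over $u$ are taken over the times when it is sending. Our goal is to show that $V\le3G^*/\eps^2$.

Whenever $N(t)>0$ we have $\sum_jx_j(t)=R$. Hence
\begin{equation}\label{eq:total}
RV=\sum_j\int N(t)x_j(t)\dd t .
\end{equation}
We divide the pairs $(j,t)$ with $x_j(t)>0$ into three types.
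\begin{enumerate}
\item {\bf Waiting}: $\opt$ has not satisfied $j$ by time $t$.
\item {\bf Slow}: the pair is not waiting, and during $[a_j,t]$ request $j$ hears volume at least $(1-\eps)\sigma_{p_j}$ of its page from $\opt$ at speeds at most $q_j(t)$.
\item {\bf Fast}: all other pairs. Here, during $[a_j,t]$, request $j$ hears volume at least $\eps\sigma_{p_j}$ of its page from $\opt$ at speeds above $q_j(t)$.
\end{enumerate}
Since $N(t)x_j(t)\le R/\eps$, the waiting pairs contribute at most $RF^*/\eps$ to \eqref{eq:total}. Let $Y_{\rm slow}$ and $Y_{\rm fast}$ denote $\sum_j\int r_j(t)x_j(t)\dd t$ restricted to the slow and to the fast pairs. By \eqref{eq:rank},
\begin{equation}\label{eq:split}
RV\le\frac{RF^*}{\eps}+\frac{Y_{\rm slow}+Y_{\rm fast}}{1-\eps}.
\end{equation}

\subsection{Charging the Deposits}

We compare the deposits in an account with the transmissions of $\opt$ by a covering argument.

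\begin{lemma}\label{lem:cover}
Let $\mu$ and $\nu$ be finite measures without atoms on a compact interval, and let $x,z>0$. Let $X$ be the set of times $t$ for which some arrival time $a\le t$ has $\mu[a,t]\le x$ and $\nu[a,t]\ge z$. Then $\mu(X)\le\frac xz\|\nu\|$, where $\|\nu\|$ is the total mass of $\nu$.
\end{lemma}
\begin{proof}
There are finitely many arrival times, so $X$ is compact. Take its largest point $t$ and a corresponding interval $[a,t]$. Repeat with the points of $X$ that are at most $a$. The chosen intervals meet only at endpoints, and each has $\nu$-measure at least $z$. So the process stops after at most $\|\nu\|/z$ steps. The intervals then cover $X$, and each has $\mu$-measure at most $x$.
\end{proof}

The constants $4$ and $e$ enter through the next lemma.

\begin{lemma}\label{lem:slow}
$Y_{\rm slow}\le\rho V/(1-\eps)$.
\end{lemma}
\begin{proof}
Fix a speed account $(p,s)$ and an integer $\lambda\ge1$. Let $\mu$ measure the volume deposited in the account over time. Let $\nu$ have density $s^*(u)$ at the times $u$ with
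\[
p^*(u)=p,\qquad s^*(u)<bs,\qquad N(u)\ge\lambda,
\]
and density zero elsewhere.

Suppose that a slow pair $(j,t)$ with $r_j(t)\ge\lambda$ deposits in this account. The account is not full for $j$, so $\mu[a_j,t]\le\sigma_p/m$. Also $q_j(t)<bs$, so \eqref{eq:rank} gives $\nu[a_j,t]\ge(1-\eps)\sigma_p$. By Lemma~\ref{lem:cover}, all such pairs together deposit volume at most $\|\nu\|/(m(1-\eps))$. Their airtime is their volume divided by $s$.

Summing over $\lambda$ counts the airtime of each pair $r_j(t)$ times. Summing over the accounts as well gives
\[
Y_{\rm slow}\le\frac1{m(1-\eps)}\int N(u)\,s^*(u)\sum_{\text{grid } s>s^*(u)/b}\frac1s\dd u .
\]
The inner sum is geometric, with ratio $b^{-1/m}$ and first term less than $b/s^*(u)$. It is therefore at most $m\rho/s^*(u)$.
\end{proof}

\begin{lemma}\label{lem:fast}
$Y_{\rm fast}\le4E^*/\eps$.
\end{lemma}
\begin{proof}
Fix a loss account $[p,i]$ and a real $\lambda>0$. Let $\mu$ measure the volume deposited in the account. Let $\nu_\lambda$ have density $s^*(u)$ at the times $u$ with
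\[
p^*(u)=p,\qquad 2^{i-1}P(s^*(u))<y^*(u),\qquad \varphi(s^*(u))\ge\lambda,
\]
and density zero elsewhere.

Consider a fast pair $(j,t)$ with this loss account and with $\varphi(q_j(t))\ge\lambda$. The account is not full for $j$, so $\mu[a_j,t]\le\sigma_p$. Every transmission of $p$ that $j$ hears at a speed above $q_j(t)$ meets the three conditions, so $\nu_\lambda[a_j,t]\ge\eps\sigma_p$. By Lemma~\ref{lem:cover}, such pairs deposit volume at most $\|\nu_\lambda\|/\eps$ in the account.

By the definition of $q_j$,
\[
r_jx_j=\eps h_jP(q_j)x_j\le2^i\varphi(q_j)\cdot\eps q_jx_j,
\]
and $\eps q_jx_j$ is the rate at which $j$ adds volume to its loss account. The account thus contributes at most $\frac{2^i}{\eps}\int_0^\infty\|\nu_\lambda\|\dd\lambda$ to $Y_{\rm fast}$. Using $s\varphi(s)=P(s)$ and summing over the accounts,
\[
Y_{\rm fast}\le\frac1\eps\int\ \sum_{i:\ 2^{i}P(s^*(u))<2y^*(u)}2^iP(s^*(u))\dd u\le\frac4\eps\int y^*(u)\dd u.\qedhere
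\]
\end{proof}

Substitute the two lemmas in \eqref{eq:split} and divide by $R$. Since $(1-\eps)R\ge2$, we get
\[
V\le\frac{F^*}{\eps}+\frac{V}{1+\eps}+\frac{2E^*}{\eps},
\]
and hence $V\le3G^*/\eps^2$. By Theorem~\ref{thm:red}, the algorithm is $27/\eps^3$-competitive with speed $(1+\eps)^3\rho/(1-\eps)^2$. This speed is $4+O(\eps)$ for sequential clients and $e+O(\eps)$ for buffered clients. Rescaling $\eps$ proves Theorem~\ref{thm:upper}.

When $P(s)=s^\alpha$, a $1$-speed server can carry out a $v$-speed schedule by multiplying every power by $v^\alpha$. Taking $\eps=1/\alpha$ in Theorem~\ref{thm:upper} gives the upper bounds of Theorem~\ref{thm:poly}.

\section{Lower Bounds}

We treat two cases together. In the \emph{deterministic case} the algorithm is deterministic, its clients are sequential, and we fix $1\le\kappa<4$. In the \emph{random case} the algorithm may be randomized, its clients are fractional, and we fix $1\le\kappa<e$. We first force the algorithm to do $\kappa$ times the work of the adversary on one page. We then combine many pages so that the adversary's work almost fills the channel.

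\subsection{One Round}\label{sec:round}

There are \emph{levels} $0,\dots,L$, and we put $T_i=e^{\gamma i}$. The constants $\gamma>0$ and $L$ will depend only on $\kappa$ and the case. Every page has size $\Lambda$ and its own time unit $\tau$. A level-$i$ request for the page has loss $y_0/P(s)$, where $s=\Lambda/(T_i\tau)$ is its \emph{reference speed}. The values of $\Lambda$ and $y_0$ are chosen later. At power $y_0$, a $1$-speed server can send the page to levels $0,\dots,i$ in time $T_i\tau$.

If a fraction $x$ of the page is sent and $k$ is the highest level able to hear it, we say that \emph{work} $xT_k\tau$ is done. A transmission that no level can hear does no work.

A \emph{round} begins with the release of $M^{L-i}$ requests of level $i$ for each $i$, where $M$ is a large integer. \emph{Checkpoint} $i$ comes $M^{i+1}\tau$ time units later. The algorithm \emph{misses} checkpoint $i$ if the level-$i$ requests of the round are unsatisfied at that time. The adversary ends the round at some checkpoint $I$, and later checkpoints are ignored. Let $W_i$ be the work done on the page from the start of the round to checkpoint $i$.

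\begin{lemma}\label{lem:seq}
For $\kappa<4$ there are $\gamma$ and $L$ with the following property. If clients are sequential and a round passes checkpoints $0,\dots,L$ without a miss, then $W_i\ge\kappa T_i\tau$ for some $i$.
\end{lemma}
\begin{proof}
Choose $\gamma$ with $\theta:=\kappa e^\gamma/4<1$, and $L$ with $T_L^{1-\theta}>4$. Take $\tau=1$, and suppose that $W_i<\kappa T_i$ for all $i$.

Split the segments of the schedule at the start of the round and at the checkpoints. Cut the page at the endpoints of all its segments in the round. This gives pieces $1,\dots,d$, from left to right, which are always sent whole. Let $\ell_z$ be the fraction of the page in piece $z$.

Let $k_z(t)$ be the highest level whose requests in this round hold piece $z$ at time $t$, or $-1$ if there is none. It is nondecreasing in $t$. As clients are sequential, it is nonincreasing in $z$. Let $K_z$ be the set of values it takes during the round, and note that $L\in K_z$. Each value $k\ge0$ in $K_z$ is produced by a separate transmission of piece $z$, which does work at least $\ell_zT_k$.

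We single out the transmissions on which level $i$ depends. Set
\[
k^i_{d+1}=i,\qquad k^i_z=\min\{k\in K_z: k\ge k^i_{z+1}\}\quad\text{for } z=d,\dots,1.
\]
These numbers are at least $i$, nonincreasing in $z$ and nondecreasing in $i$. At checkpoint $i$ we have $k_d\ge i$, and downward induction on $z$ gives $k_z\ge k^i_z$. So $k_z$ has taken the value $k^i_z$ by then.

For $i\ge1$ let $J_i=\{z\le d:k^i_z\ne k^{i-1}_z\}$, and let $J_0$ contain all pieces. If $z<d$ and $z+1\notin J_i$, then $z\notin J_i$. Thus $J_i$ is a suffix of the page. Define
\[
A_i=\sum_{z=1}^d\ell_zT_{k^i_z},\qquad B_i=\sum_{z\in J_i}\ell_zT_{k^i_z},\qquad S_i=B_0+\dots+B_i .
\]
The terms of $S_i$ correspond to distinct transmissions made by checkpoint $i$. Hence $S_i\le W_i<\kappa T_i$, and so $T_{i-1}>S_i/(4\theta)$ for $i\ge1$.

Let $\lambda_i=\sum_{z\in J_i}\ell_z$. A suffix contains the smallest values of $k^i_z$, so $B_i\le\lambda_iA_i$. For $i\ge1$ it follows that
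\[
A_i-A_{i-1}\le B_i-\lambda_iT_{i-1}\le B_i\Big(1-\frac{S_i}{4\theta A_i}\Big)\le\frac{\theta A_iB_i}{S_i},
\]
where the last step uses $1-x\le1/(4x)$ for $x>0$. By the weighted AM--GM inequality,
\[
\frac{A_{i-1}}{A_i}\ge1-\theta+\theta\frac{S_{i-1}}{S_i}\ge\Big(\frac{S_{i-1}}{S_i}\Big)^{\theta}.
\]
Multiply these inequalities, and use $A_0=S_0<4$ and $S_L<4T_L$. We obtain $T_L\le A_L\le S_0^{1-\theta}S_L^\theta<4T_L^\theta$, contrary to the choice of $L$.
\end{proof}

Let $C_0=4T_L^2$. The \emph{score} of a round is $W_I$, plus $C_0\tau$ if the round has a miss. In the deterministic case, the adversary ends the round at the first checkpoint $i$ that is missed or has $W_i\ge\kappa T_i\tau$. One exists by Lemma~\ref{lem:seq}, and the score is at least $\kappa T_I\tau$.

In the random case, the adversary draws $I$ in advance with $\Pr[I\ge i]=1/T_i$ for $0\le i\le L$, independently for each round.

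\begin{lemma}\label{lem:rand}
For $\kappa<e$ there are $\gamma$ and $L$ such that the expected score of a round is at least $\kappa\tau\,\Ex[T_I]$, conditioned on the algorithm's random choices and on the draws for all other rounds.
\end{lemma}
\begin{proof}
Take $\tau=1$ and consider the execution with $I=L$. The algorithm is online, so every other execution agrees with this one up to checkpoint $I$. If this execution has a miss, the expected score is at least $C_0/T_L=4T_L$, which suffices.

Otherwise, let $x_{ik}$ be the fraction of the page sent between checkpoints $i-1$ and $i$ with highest level $k$, counting repetitions. Here checkpoint $-1$ is the start of the round. As checkpoint $l$ is not missed, $\sum_{i\le l\le k}x_{ik}\ge1$ for each $l$. Using $e^x\ge ex$,
\[
\Ex[W_I]\ge\sum_{i\le k}e^{\gamma(k-i)}x_{ik}\ge e^{1-\gamma}\gamma\sum_{i\le k}(k-i+1)x_{ik}\ge e^{1-\gamma}\gamma(L+1).
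\]
On the other hand, $\Ex[T_I]=1+L(1-e^{-\gamma})\le1+\gamma L$. Choose $\gamma$ with $e^{1-\gamma}>\kappa$, and then take $L$ large.
\end{proof}

\subsection{Filling the Channel}

\begin{lemma}\label{lem:fill}
In either case, for each $0<\delta<\frac13$ there are $H$, $y_0$ and a finite set of pages with time units, all independent of $\Lambda$, for which the adversary can ensure the following.
\begin{itemize}
\item The instance always has a $1$-speed schedule for sequential clients of cost at most $(1+\delta)y_0H$.
\item The algorithm's work $W$ during $[0,H]$ and its flow time $F$ satisfy
\[
\Ex[W]+\delta\,\Ex[F]/y_0\ge\kappa(1-3\delta)H.
\]
\end{itemize}
In the random case, the distribution of the instance does not depend on the algorithm.
\end{lemma}
\begin{proof}
Put $Z=\lceil2T_L/\delta\rceil$, $Z'=(1+\delta)Z$, $\Delta=4Z'/\delta$ and $C_1=Z(L+1)(Z+\Delta)$. Choose an integer $M\ge\Delta$ with $\sqrt M\ge\max(C_0,C_1)/\delta$. Let
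\[
D=(Z+1)M^{L+1},\qquad n=\lfloor(1-\delta)D/Z'\rfloor,\qquad H=2^{n-1}D,\qquad y_0=M^{L+1/2}.
\]
Page $p\in\{0,\dots,n-1\}$ has time unit $\tau_p=2^p$. For this page, divide $[0,H]$ into slots of length $D\tau_p$. From the start of each slot the adversary plays a \emph{game}. This is a sequence of rounds, each beginning when the previous one ends, which stops once the values $T_I$ sum to at least $Z$. A game has at most $Z$ rounds, so it stops at least $M^{L+1}\tau_p$ time units before its slot ends. The time units of all the games sum to $nH/D\le H$.

\emph{The offline schedule.} At the start of a round that will end at checkpoint $I$, release a task that sends the whole page to level $I$. At the end of a game, release a task that sends it to level $L$. Tasks use power $y_0$ and the reference speed of their level. Those of one game take total time at most $(Z+2T_L)\tau_p\le Z'\tau_p$. Run the tasks preemptively, giving priority to smaller $p$.

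Consider a maximal interval during which some task of a page $p'\le p$ is pending, and let $\ell$ be its length. The server spends it entirely on such tasks released within the interval. The interval meets at most $\ell/(D\tau_{p'})+2$ slots of page $p'$. Therefore
\[
\ell\le\sum_{p'\le p}\Big(\frac{\ell}{D\tau_{p'}}+2\Big)Z'\tau_{p'}\le(1-\delta)\ell+4Z'\tau_p.
\]
So each task of page $p$ finishes within $\Delta\tau_p$ of its release, and hence within its slot. In particular, the energy is at most $y_0H$.

A level-$i$ request is satisfied by the first task for its page of level at least $i$ released at or after its arrival. The rounds from its arrival until that release have $I<i$, so each lasts at most $M^i\tau_p$. Its flow time is thus at most $(ZM^i+\Delta)\tau_p$. A round has $M^{L-i}$ such requests, so a game has total flow time at most $C_1M^L\tau_p$. The sum over all games is at most $C_1M^LH\le\delta y_0H$.

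\emph{The algorithm.} Whether a round is played does not depend on its own value of $I$. By Section~\ref{sec:round}, the expected total score of a game is therefore at least $\kappa\tau_p\,\Ex[\sum T_I]\ge\kappa Z\tau_p$. Summed over all games, it is at least
\[
\kappa\frac{Zn}{D}H\ge\kappa\Big(\frac{1-\delta}{1+\delta}-\frac ZD\Big)H\ge\kappa(1-3\delta)H.
\]
A miss at checkpoint $i$ means that $M^{L-i}$ requests of the round have each waited $M^{i+1}\tau_p$. The total score is therefore at most $W+C_0F/M^{L+1}\le W+\delta F/y_0$.
\end{proof}

We can now finish both lower bounds. Suppose that the algorithm has speed $v$ and is $c$-competitive. On the instance of Lemma~\ref{lem:fill}, its expected flow time and its expected energy are each at most $c(1+\delta)y_0H\le 2cy_0H$. Hence
\begin{equation}\label{eq:work}
\Ex[W]\ge\big(\kappa(1-3\delta)-2c\delta\big)H .
\end{equation}
Suppose that at some time it uses power $zy_0$, and that the highest level able to hear has reference speed $s$. Its speed is then at most $vQ(zP(s))$, so it does work at rate at most $vQ(zP(s))/s$.

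\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As $P$ is steep, we can take $\Lambda$ so large that $P(s)\le\delta P((1+\delta)s)$ for each of the finitely many reference speeds $s$. By convexity,
\[
zP(s)\le\delta zP((1+\delta)s)\le P\big((1+\delta z)(1+\delta)s\big).
\]
The rate of work is thus at most $v(1+\delta)(1+\delta z)$. Integrating gives $\Ex[W]\le v(1+\delta)(1+2c\delta)H$. Compare this with \eqref{eq:work} and let $\delta\to0$ to obtain $v\ge\kappa$. This holds for every $\kappa<4$ in the deterministic case, and every $\kappa<e$ in the random case.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:poly}]
Here $v=1$, and the rate of work is at most $z^{1/\alpha}$. By Jensen's inequality, $\Ex[W]\le(c(1+\delta))^{1/\alpha}H$. Letting $\delta\to0$ in \eqref{eq:work} gives $c\ge\kappa^\alpha$. Now let $\kappa$ tend to $4$ or to $e$.
\end{proof}

\section{Conclusion}

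When clients have different losses, the server must guess how far each broadcast should reach. For steep power functions, the resulting speed threshold is $4$ for deterministic algorithms with sequential clients, and $e$ for buffered clients. The remaining case is that of randomized algorithms with sequential clients. The usual random shift of the grid does not immediately give $e$, since one unlucky shift can overload the channel for an arbitrarily long time. It would also be interesting to allow each client an unrelated power function, or to let the server superpose several speeds in one transmission.

\appendix

\section{Reduction of Broadcast Scheduling to the Simulation}\label{sec:red}

Here we prove Theorem~\ref{thm:red}. The simulation deposits airtime at total rate $U=(1+\eps)R$ whenever $N(t)>0$, and the server has speed $v=(1+\eps)U$. The \emph{window} of request $j$ is the open interval $(a_j,f_j)$, and its \emph{width} is $w_j=f_j-a_j>0$. Let $\bar r_j$ be its rank at the moment it is funded.

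When $j$ is funded, it files a \emph{claim} with its loss account if that account is full for it. Otherwise it files a claim with each of its $m$ speed accounts. The \emph{receipt} of a claim consists of the last deposits made in the account before $f_j$ whose volume adds up to one quota. The account is full for $j$, so the receipt lies in the window of $j$.

The claims of $j$ are examined at time $g_j=f_j+w_j$, with ties broken by index. An account \emph{accepts} a claim if its window is disjoint from the windows of all claims that the account has already accepted. An accepted claim of request $k$ immediately releases a \emph{run} of width $w_k$, defined as follows.
\begin{itemize}
\item For a loss account $[p,i]$, let $\tau$ be the airtime of the receipt. The run sends all of page $p$ at nominal speed $\sigma_p/\tau$ and power $2^iP(\sigma_p/\tau)$.
\item For a speed account $(p,b^{l/m})$, divide page $p$ into $m$ equal blocks, numbered from $0$. The run sends block $l\bmod m$ at nominal speed $b^{l/m}$. Its power is $2\bar r_j/\eps$, where $j$ maximizes $\bar r_j$ among the requests that have filed a claim with this account and have $f_j\in(a_k,f_k]$. We call $j$ the \emph{sponsor} of the run.
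\end{itemize}
Each run proceeds from left to right. The server always works on an unfinished run of least width, preempting when necessary. All these decisions can be made online. The airtime of a run equals that of the receipt of its accepted claim, and the receipts of accepted claims are disjoint.

\begin{lemma}\label{lem:delay}
A run of width $w$ finishes within $2w/\eps$ of its release.
\end{lemma}
\begin{proof}
Let it finish at $t_2$. Let $t_1$ be the earliest time such that, throughout $[t_1,t_2)$, some run of width at most $w$ is pending. The server spends this interval on runs of width at most $w$ that are released within it. Their windows, and hence their receipts, lie in $[t_1-2w,t_2]$. So $v(t_2-t_1)\le U(t_2-t_1+2w)$, which gives $t_2-t_1\le2w/\eps$.
\end{proof}

\begin{lemma}\label{lem:flow}
Request $j$ is satisfied by time $a_j+5w_j/\eps$ if it is buffered, or if it is sequential and $m=1$.
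\end{lemma}
\begin{proof}
Take any claim of $j$. Its account has an accepted claim of some request $k$, possibly $j$ itself, such that $g_k\le g_j$ and the two windows intersect. Then $a_j<f_k$, so the run of $k$ starts after $j$ arrives. Also $w_k=g_k-f_k<g_j-a_j=2w_j$. By Lemma~\ref{lem:delay}, the run finishes by time $g_j+4w_j/\eps\le a_j+5w_j/\eps$.

We check that $j$ hears the run. For a loss account $[p,i]$ this holds because $h_j\le2^i$. For a speed account, the nominal speed is at most $Q(\bar r_j/(\eps h_j))$, so power $\bar r_j/\eps$ suffices. If $f_j\le f_k$, then $f_j\in(a_k,f_k]$ and $j$ was a candidate for sponsor, so the power is enough. If $f_j>f_k$, then $j$ was active when $k$ was funded. Since $k$ was current, \eqref{eq:rank} gives $\bar r_j\le\bar r_k/(1-\eps)\le2\bar r_k$. The power is at least $2\bar r_k/\eps$, which is again enough.

A claim with a loss account thus gives $j$ the whole page in order. Claims with $m$ consecutive speed accounts give it all $m$ blocks. When $m=1$, the single block is the whole page in order.
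\end{proof}

\begin{lemma}\label{lem:energy}
The schedule uses energy at most $4V/\eps$.
\end{lemma}
\begin{proof}
Give each unit of airtime deposited at time $t$ the \emph{value} $N(t)$. The total value is $UV\le vV$. A run with airtime $\tau$ and power $y$ uses energy $y\tau/v$. It therefore suffices to bound the sum of $y\tau$ over all runs by $4/\eps$ times the total value.

Consider a run of a loss account $[p,i]$. Its nominal speed is the average speed of the deposits in its receipt, weighted by airtime. By Jensen's inequality, $y\tau$ is at most the integral of $2^iP(q_j(t))$ over the airtime of the receipt, where $j$ is the depositor. We have
\[
2^iP(q_j(t))<2h_jP(q_j(t))=2r_j(t)/\eps\le2N(t)/\eps .
\]
So $y\tau$ is at most $2/\eps$ times the value of the receipt, and these receipts are disjoint.

Next consider a run of a speed account, with sponsor $j$. The receipt of $j$ in this account also has airtime $\tau$. By \eqref{eq:rank}, $N(t)\ge\bar r_j$ throughout that receipt. So $y\tau$ is at most $2/\eps$ times its value.

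It remains to bound the overlap among the receipts of sponsors. List the requests $k_1,k_2,\dots$ whose claims the account accepts, in the order of their windows, and let $j_1,j_2,\dots$ be the sponsors of their runs. If $l'\ge l+2$, the window of $k_{l+1}$ lies between $f_{j_l}$ and $f_{j_{l'}}$. That window contains a full quota of deposits, so the receipts of $j_l$ and $j_{l'}$ are disjoint. Each deposit is therefore charged at most twice.
\end{proof}

Since $\sum_jw_j=V$, Lemmas~\ref{lem:flow} and~\ref{lem:energy} prove Theorem~\ref{thm:red}.

\end{document}
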